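# A Note on Aggregating E-values without Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Zhang [2025] express the Benjamini-Hochberg (BH), Storey and Barber-Candès (BC) procedures through e-values and combine them by averaging. Each e-value is computed at a threshold, whose level must be fixed in advance. We ask whether these thresholds are needed. Maximizing each e-value over its threshold destroys the e-value property. We prove that, for independent super-uniform null p-values, the e-BH procedure applied to the aggregated maxima still controls the false discovery rate (FDR), with no correction. It keeps every discovery that the original method makes under any choice of levels. The maxima can also be merged nonlinearly: a monotone, convex, homogeneous function $\Phi$ of the BH and BC maxima gives FDR control at all levels if and only if $\int_0^\infty\Phi(1,y)e^{-y}dy\le1$. In particular, reporting whichever of BH and BC rejects more inflates the FDR by at most the factor $1+1/e$, which is sharp. The inflation disappears if BH is run at level $(1-1/r)\alpha$ and the "+1" in BC is raised to $(r+1)/2$. No offset below $r/2$ suffices.

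*Keywords:* Barber-Candès procedure; E-values; False discovery rate; Harris inequality; Multiple testing

## 1 Introduction

The BH procedure [Benjamini and Hochberg, 1995], Storey's procedure [Storey et al., 2004] and the BC procedure [Barber and Candès, 2015] estimate the number of false rejections in different ways, and none is always the most powerful. Extending an observation of Ren and Barber [2024], Li and Zhang [2025] showed that each is the e-BH procedure [Wang and Ramdas, 2022] applied to suitable e-values. The procedures can therefore be combined by averaging their e-values.

Before averaging, each procedure must be run at an inner level. This level determines a threshold, and every hypothesis beyond the threshold receives the e-value zero. A level that is too small discards evidence. A level that is too large can make the nonzero e-values too small for any rejection. Ren and Barber [2024] and Li and Zhang [2023] give heuristics for this choice.

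We ask what happens if each hypothesis takes, in each procedure, the threshold most favorable to it. The resulting maxima have null means that are infinite or grow with the number of hypotheses, so the e-BH guarantee does not apply. In sequential testing, the corresponding use of running maxima is known to be invalid [Tavyrikov et al., 2025].

We show that here the maxima can be aggregated at no cost in FDR, under the same conditions on the weights (Theorem 1). The flexible BC procedure needs a proportionality condition, and every violation of it leads to a counterexample (Theorem 2). We then characterize the valid convex ways of merging BH with BC (Theorem 3). This gives the sharp price of reporting the better of the two, a practice that Li and Zhang [2023] warn against. Finally, we locate to within $1/2$ the BC offset that removes this price (Theorem 4). The main tool is an optional sampling inequality for thresholds that are monotone in the data but need not be stopping times.

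## 2 Preliminaries

### 2.1 Setting and the e-BH procedure

We observe p-values $p_1,\dots,p_n$ for hypotheses $H_1,\dots,H_n$. Let $\mathcal H_0$ index the true nulls, and put $n_0=|\mathcal H_0|\ge1$ and $\pi_0=n_0/n$. The false discovery proportion (FDP) is the fraction of rejections that are null, taken to be zero when nothing is rejected. The FDR is its expectation. We use the conventions $1/0=\infty$ and $0\cdot\infty=0$.

**Assumption 1.** Each null p-value satisfies $P(p_i\le t)\le t$ for $t\in[0,1]$. The null p-values are independent of one another and, as a vector, independent of the vector of alternative p-values.

Given scores $E_1,\dots,E_n\in[0,\infty]$ and $\alpha\in(0,1)$, let $R$ be the largest $k$ such that at least $k$ scores are at least $n/(\alpha k)$, with $R=0$ if there is none. The e-BH procedure rejects the $R$ hypotheses with $E_i\ge n/(\alpha R)$. We use two immediate properties.

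- **(F1)** Increasing the scores can only enlarge the rejection set.
- **(F2)** If at least $k$ scores are at least $n/(\alpha k)$, then all hypotheses with such scores are rejected.

### 2.2 Threshold procedures and their e-values

We follow the unified form of Li and Zhang [2025]. A procedure is specified by increasing bijections $\varphi_i$ of $[0,\infty)$ with inverses $F_i$, an interval $\mathcal D$, and a nondecreasing estimate $m(t)$ of the number of false rejections. At inner level $\gamma$, its threshold and e-values are

$$
T=\sup\Big\{t\in\mathcal D:\frac{m(t)}{1\vee\sum_j\mathbb 1\{\varphi_j(p_j)\le t\}}\le\gamma\Big\},\qquad e_i=\frac{n\mathbb 1\{\varphi_i(p_i)\le T\}}{m(T)}. \tag{1}
$$

All e-values are zero if the set is empty. Table 1 lists the procedures, including the flexible BH (FBH) and flexible BC (FBC) procedures. In the table,

$$
B(t)=\sum_j\mathbb 1\{p_j\ge1-t\},\qquad \pi_0^\lambda=\frac{1+\sum_j\mathbb 1\{p_j>\lambda\}}{n(1-\lambda)},
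$$

with $0<\lambda<1$ and $0<T_{\rm up}<\min_i\varphi_i(1/2)$.

| method | $\varphi_i$ | $\mathcal D$ | $m(t)$ |
|---|---|---|---|
| BH | identity | $[0,1]$ | $nt$ |
| Storey (ST) | identity | $[0,\lambda]$ | $n\pi_0^\lambda t$ |
| BC | identity | $[0,1/2]$ | $1+B(t)$ |
| FBH | general | $[0,1]$ | $\sum_jF_j(t)$ |
| FBC | general | $[0,T_{\rm up}]$ | $1+\sum_j\mathbb 1\{\varphi_j(1-p_j)\le t\}$ |

Table 1: The five threshold procedures.

We call a flexible procedure *proportional* if there are constants $\omega_i>0$ and a function $h$ such that

$$
F_i(t)=\omega_ih(t)\quad\text{for all }i\text{ and all }t\in\mathcal D. \tag{2}
$$

Li and Zhang [2025] use this condition for FBH but not for FBC. The weighted BH procedure [Genovese et al., 2006] is FBH with $\varphi_i(p)=p/\omega_i$ and $\sum_i\omega_i=n$.

### 2.3 Maximal e-values

Define the *maximal e-value* of $H_i$ by

$$
\bar e_i=\sup_{t\in\mathcal D}\frac{n\mathbb 1\{\varphi_i(p_i)\le t\}}{m(t)}=\frac{n\mathbb 1\{\varphi_i(p_i)\in\mathcal D\}}{m(\varphi_i(p_i))}. \tag{3}
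$$

For the first three procedures,

$$
\bar e_i^{\rm BH}=\frac1{p_i},\qquad \bar e_i^{\rm ST}=\frac{\mathbb 1\{p_i\le\lambda\}}{\pi_0^\lambda p_i},\qquad \bar e_i^{\rm BC}=\frac{n\mathbb 1\{p_i\le1/2\}}{1+B(p_i)}.
$$

These are not e-values. When all p-values are independent and uniform, the first two have infinite mean, and the third has mean $\int_0^{1/2}t^{-1}\{1-(1-t)^n\}dt\sim\log n$.

Applied to the maximal e-values of a single procedure, e-BH returns the usual step-up form of that procedure. We take this form as the definition of its rejection set. It agrees with (1) unless some $\varphi_i(p_i)$ ties with a mirrored value $\varphi_j(1-p_j)$.

## 3 Aggregating and assembling maximal e-values

### 3.1 FDR control

Consider $L$ procedures. The $l$th is run on a fixed subset $\mathcal G_l$ of $n_l$ hypotheses and has maximal e-values $\bar e_i^l$, computed with $n_l$ in place of $n$. The subsets may overlap. For fixed weights $w_{l,i}\ge0$, put

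$$
E_i=\sum_{l:\,i\in\mathcal G_l}w_{l,i}\,\bar e_i^l. \tag{4}
$$

**Theorem 1.** *Let Assumption 1 hold, and let each procedure be BH, Storey, BC, proportional FBH or proportional FBC. If*

$$
\sum_{l=1}^Ln_l\max_{i\in\mathcal G_l}w_{l,i}\le n, \tag{5}
$$

*then the level-$\alpha$ e-BH procedure applied to (4) has FDR at most $\alpha$. For every choice of inner levels, its rejection set contains the one obtained from the e-values (1) with the same weights.*

*Proof.* This is proved in Appendix A.1. □

When every $\mathcal G_l$ is the full set, (5) is the aggregating condition in Proposition 5 of Li and Zhang [2025]. When the subsets form a partition, it is the assembling condition in their Proposition 6.

**Example 1.** Average $L$ procedures on the full set, with equal weights and a common inner level $\gamma$. A procedure that makes $k$ rejections with $m(T)=\gamma k$, as BH does, has nonzero e-values equal to $n/(\gamma k)$. If it is the only procedure that rejects anything, the average of the e-values (1) yields no rejection unless $\gamma\le\alpha/L$. With such a small $\gamma$, however, only level-$\gamma$ discoveries can be made, even when all $L$ procedures agree. Procedure (4) avoids this choice. It always contains each component at level $\alpha/L$, and it operates at level $\alpha$ when the maximal e-values coincide.

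### 3.2 The role of proportionality

An FBC procedure run on its own does not need (2). Once its maximal e-values are aggregated, the condition cannot be dropped for any choice of rejection rules.

**Theorem 2.** *Suppose $\varphi_1,\dots,\varphi_d$ violate (2) on $[0,T_{\rm up}]$, where $0<T_{\rm up}<\min_a\varphi_a(1/2)$. For every $\alpha\in(0,1)$ there exist a testing problem satisfying Assumption 1, an FBC procedure using only these rules, a weighted BH procedure and $w\in(0,1)$ such that e-BH applied to $w\bar e_i^{\rm FBC}+(1-w)\bar e_i^{\rm FBH}$ has FDR greater than $\alpha$.*

*Proof.* This is proved in Appendix A.2. □

## 4 Nonlinear aggregation of the BH/Storey and BC procedures

### 4.1 Convex merging functions

For arbitrary e-values, the only admissible merging functions are weighted averages [Wang, 2024]. Maximal e-values allow many more. Call $\Phi:[0,\infty)^2\to[0,\infty)$ a *merging function* if it is nondecreasing in each argument, positively homogeneous of degree one, and has $\Phi(1,1)>0$. Set $\Phi(\infty,y)=\sup_x\Phi(x,y)$ and

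$$
\kappa(\Phi)=\int_0^\infty\Phi(1,y)e^{-y}\,dy.
$$

**Theorem 3.** *Apply the level-$\alpha$ e-BH procedure to $E_i=\Phi(\bar e_i^{\rm BH},\bar e_i^{\rm BC})$.*

*(a) If $\Phi$ is convex and Assumption 1 holds, then*

$$
\mathrm{FDR}\le\alpha\int_0^\infty\Phi(\pi_0,y)e^{-y}dy\le\kappa(\Phi)\,\alpha.
$$

*The bound $\kappa(\Phi)\alpha$ also holds with $\bar e_i^{\rm ST}$ in place of $\bar e_i^{\rm BH}$, provided $\lambda\le1/2$.*

*(b) For every merging function, convex or not,*

$$
\liminf_{\alpha\to0}\ \sup\ \mathrm{FDR}/\alpha\ge\kappa(\Phi).
$$

*The supremum is over all $n$ and all problems with independent uniform nulls and deterministic alternatives.*

*Proof.* This is proved in Appendix A.3. □

Thus a convex $\Phi$ controls the FDR at all levels if and only if $\kappa(\Phi)\le1$. Moreover, every convex $\Phi$ with $\kappa(\Phi)=1$ is admissible among all merging functions. Indeed, a valid $\Phi'\ge\Phi$ has $\kappa(\Phi')\le1$ by (b). Merging functions are continuous on $(0,\infty)^2$, so $\Phi'=\Phi$ there.

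### 4.2 Reporting the larger rejection set

The BH, Storey and BC rejection sets are nested, so the larger of two is their union. Adding the separate guarantees bounds its FDR by the sum of the two levels. Taking $\Phi$ to be a weighted maximum gives the following bound.

**Corollary 1.** *Under Assumption 1, the union of BH at level $\alpha_1$ and BC at level $\alpha_2$ satisfies*

$$
\mathrm{FDR}\le\alpha_1+\alpha_2e^{-\alpha_1/\alpha_2}. \tag{6}
$$

*The same holds with Storey's procedure, for $\lambda\le1/2$, in place of BH. Conversely, if $1/\alpha_2$ is an integer, then any procedure that always contains the BH and BC rejections has worst-case FDR, over all $n$, at least*

$$
\frac{\alpha_1+\alpha_2e^{-\alpha_1/\alpha_2}}{1+\alpha_1+2\alpha_2}.
$$

*Proof.* This is proved in Appendix B.4. □

For equal levels, the sharp inflation factor is $1+1/e\approx1.368$. When both levels are $0.05$, the worst-case FDR lies between $0.059$ and $0.069$. To control the FDR at $\alpha$, one may run both procedures at $0.731\alpha$ and report the better result, whereas splitting the level requires $0.5\alpha$. One may also pair BH at $0.9\alpha$ with BC at $0.53\alpha$, instead of $0.1\alpha$.

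### 4.3 Removing the inflation with an offset

The BC procedure *with offset* $c\ge1$ uses $m(t)=c+B(t)$. The offset matters little when there are many more than $c/\alpha$ discoveries. A small offset lets BC keep its full level while BH keeps most of its own.

**Theorem 4.** *Let $r\ge2$ be an integer. Consider the union of BH at level $(1-1/r)\alpha$ and BC with offset $c$ at level $\alpha$.*

*(a) If $c\ge(r+1)/2$, its FDR is at most $\alpha$ under Assumption 1. The same holds with Storey's procedure, for $\lambda\le1/2$, in place of BH.*

*(b) If $1\le c<r/2$, then for every sufficiently small $\alpha$ its FDR exceeds $\alpha$ in some problem satisfying Assumption 1.*

*Proof.* This is proved in Appendix A.4. □

For example, BC with offset $3$ at level $\alpha$ can be joined with BH at level $0.8\alpha$. For odd $r$, the smallest integer offset valid at all levels is exactly $(r+1)/2$. We do not determine what happens for $r/2\le c<(r+1)/2$. Appendix C compares these results with earlier work.

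# Appendices

## A Proofs of the main results

The proofs rest on three propositions, which are proved in Appendix B. Write $p_{-i}$ for the p-values other than $p_i$, and $E_i(x,p_{-i})$ for the score when $p_i$ is set to $x$. Let $\sigma_i=\sigma_i(p_{-i})$ be the supremum of the values of $p_i$ at which e-BH rejects $H_i$, with $\sup\emptyset=0$. A *monotone cutoff* is a Borel function $\tau=\tau(p_{-i})\in[0,1]$ that takes finitely many values and is nonincreasing in each coordinate.

**Proposition A.1.** *Let Assumption 1 hold, and let every score be a Borel function that is nonincreasing in each p-value. Suppose that $\mathbb E[\tau E_i(\tau,p_{-i})]\le\beta_i$ for each $i\in\mathcal H_0$ and every monotone cutoff $\tau$. Then e-BH has*

$$
\mathrm{FDR}\le\frac\alpha n\sum_{i\in\mathcal H_0}\beta_i.
$$

Let $W_b$ be the minimum of $b$ independent uniform variables on $[0,1]$, with $W_0=1$. For a function $f$, put $f^*(s,b)=\mathbb Ef(sW_b)$. The moments of the beta distribution give, for integers $r\ge1$,

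$$
f^*(s,b)=\frac{s^r}{(b+1)\cdots(b+r)}\qquad\text{when }f(z)=\frac{z^r}{r!}. \tag{A.1}
$$

**Proposition A.2.** *Let $Z_1,\dots,Z_d$ be independent, with $P(Z_j\le s)=\omega_js$ for $0\le s\le s_0$. Put $N(s)=\sum_j\mathbb 1\{Z_j\le s\}$ and $Z=\min(s_0,Z_1,\dots,Z_d)$. Let $\tau\in[0,s_0]$ be a Borel function of $(Z_1,\dots,Z_d)$ that takes finitely many values and is nondecreasing in each coordinate. Then, for every nondecreasing $f:[0,s_0]\to\mathbb R$,*

$$
\mathbb Ef^*(\tau,N(\tau))\le\mathbb Ef(Z).
$$

The lower bounds use the following construction. Fix a merging function $\Phi$, an offset $c\ge1$ and a level with $\alpha\Phi(2,0)<1$. Use the scores

$$
E_j=\Phi\Big(\frac1{p_j},\ \frac{n\mathbb 1\{p_j\le1/2\}}{c+B(p_j)}\Big).
$$

Let $s:[0,K]\to[0,\infty)$ be continuous and nondecreasing, and set $A(y)=1+\lfloor s(y\wedge K)/\alpha\rfloor$. For $n>\max\{2K,A(K)\}$, take $A(K)$ deterministic alternative p-values such that exactly $A(y)$ lie in $[0,y/n]$ for each $y\ge0$. This is possible because $A$ is integer-valued, nondecreasing and right-continuous. The remaining p-values are independent uniform nulls.

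Fix a null index $i$. Let $B_{-i}$ be the count $B$ with $p_i$ omitted, and let $R_0$ be the number of rejections when $p_i=0$. Put

$$
y_*=n\sigma_i,\qquad J=\frac{y_*}{\alpha(R_0\vee1)}.
$$

**Proposition A.3.** *In this construction, the following hold.*

*(i) $\mathrm{FDR}/\alpha\ge\pi_0\,\mathbb EJ$.*

*(ii) If $R_0\ge1$, $x<1/2$ and $E_i(x,p_{-i})\ge n/(\alpha R_0)$, then $\sigma_i\ge x$.*

*(iii) If $0<y\le K$ and $s(y)\,\Phi\big(1/y,\ 1/\{c+B_{-i}(y/n)\}\big)\ge1$, then $y_*\ge y$.*

*(iv) For $\delta\in(0,1)$, outside an event of probability at most $\delta$, the inequality $y_*\ge\delta$ implies*

$$
J\ge\big\{s(y_*\wedge K)/y_*+3\alpha/\delta\big\}^{-1}.
$$

For the upper bounds, we represent each null p-value as $p_j=Q_j(1-X_j)$. Here $Q_j$ is its quantile function, and the $X_j$ are independent uniform variables, independent of the alternatives. Super-uniformity gives $Q_j(u)\ge u$, so

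$$
1-p_j\le X_j\qquad(j\in\mathcal H_0). \tag{A.2}
$$

Every monotone cutoff is nondecreasing in each $X_j$.

### A.1 Proof of Theorem 1

*Proof.* The containment follows from $\bar e_i^l\ge e_i^l$ and (F1).

For FDR control, first consider one procedure run on all $n$ hypotheses. We find numbers $\beta_i$ with $\sum_{i\in\mathcal H_0}\beta_i\le n$ such that $\mathbb E[\tau\bar e_i(\tau,p_{-i})]\le\beta_i$ for every monotone cutoff $\tau$.

*BH and proportional FBH.* By (2) and (3), $\bar e_i\le n\omega_i/(p_i\sum_j\omega_j)$. We take $\beta_i=n\omega_i/\sum_j\omega_j$.

*Storey.* Put $\eta=1-\lambda$ and $N(s)=\sum_{j\in\mathcal H_0\setminus\{i\}}\mathbb 1\{X_j\le s\}$. By (A.2), almost surely

$$
\tau\bar e_i(\tau,p_{-i})\le nY,\qquad Y=\frac{\eta}{1+N(\eta)}. \tag{A.3}
$$

Since $N(\eta)\sim\mathrm{Bin}(n_0-1,\eta)$, we have $\mathbb EY=(1-\lambda^{n_0})/n_0\le1/n_0$. We take $\beta_i=n/n_0$.

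*BC and proportional FBC.* For FBC, put $s_0=h(T_{\rm up})$. For BC, put $\omega_j=1$ and $s_0=1/2$. In both cases $\omega_js_0\le1/2$ and

$$
\bar e_i=\frac{n\mathbb 1\{p_i\le\omega_is_0\}}{1+\sum_j\mathbb 1\{(1-p_j)/\omega_j\le p_i/\omega_i\}}.
$$

Let $Z_j=X_j/\omega_j$ for $j\in\mathcal H_0\setminus\{i\}$, let $N$ be their counting function, and put $\tau'=\min(\tau/\omega_i,s_0)$. By (A.2),

$$
\tau\bar e_i(\tau,p_{-i})\le\frac{n\omega_i\tau'}{1+N(\tau')}.
$$

Condition on the alternatives and apply Proposition A.2 with $f(z)=z$. By (A.1), the expectation of the right side is at most

$$
\beta_i=n\omega_i\,\mathbb EZ=n\omega_i\int_0^{s_0}\prod_{j\in\mathcal H_0\setminus\{i\}}(1-\omega_js)\,ds.
$$

The product rule for derivatives gives

$$
\sum_{i\in\mathcal H_0}\beta_i=n\Big\{1-\prod_{j\in\mathcal H_0}(1-\omega_js_0)\Big\}\le n.
$$

Now let procedure $l$ be run on $\mathcal G_l$. Condition also on the p-values outside $\mathcal G_l$. The same arguments give deterministic bounds $\beta_i^l$, valid for every monotone cutoff, with $\sum_{i\in\mathcal G_l\cap\mathcal H_0}\beta_i^l\le n_l$. Every maximal e-value is nonincreasing in each p-value, and hence so is (4). Proposition A.1 and (5) yield

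$$
\mathrm{FDR}\le\frac\alpha n\sum_l\sum_{i\in\mathcal G_l\cap\mathcal H_0}w_{l,i}\beta_i^l\le\frac\alpha n\sum_ln_l\max_{i\in\mathcal G_l}w_{l,i}\le\alpha.\qquad\square
$$

### A.2 Proof of Theorem 2

*Proof.* Let $\Lambda=\sum_{a=1}^dF_a$. The ratios $F_a/\Lambda$ sum to one on $(0,T_{\rm up}]$ and are not all constant. We can therefore choose $t_a\in(0,T_{\rm up}]$ such that

$$
C=\sum_aF_a(t_a)/\Lambda(t_a)>1.
$$

Put $x_a=F_a(t_a)\in(0,1/2)$ and $x=\sum_ax_a$. For $w\in(0,1)$, define

$$
u=1-w+wC>1,\qquad v_a=\frac{x_a}{1-w}\Big(\frac ux-\frac w{\Lambda(t_a)}\Big).
$$

Then $\sum_av_a=1$. As $w\to0$, we have $v_a\to x_a/x>2x_a/d$. Fix $w$ small enough that $dv_a>x_a$ for all $a$, and fix $\rho$ with $1<\rho<\min(u,1/\alpha)$.

For each $a$, take $\nu$ independent uniform nulls with rule $\varphi_a$. Add $S=\lceil\nu x\{1/(\alpha\rho)-1\}\rceil$ alternatives with p-value zero and rule $\varphi_1$, so that $n=d\nu+S$. In the weighted BH procedure, give each null of type $a$ the weight $(1-1/\nu)nv_a/\nu$, and each alternative the weight $n/(\nu S)$. These weights sum to $n$. For large $\nu$, the weight of type $a$ exceeds $x_a$.

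Let $\nu\to\infty$; the limits below are in probability. The FBC estimate satisfies $m(t_a)/\nu\to\Lambda(t_a)$. Every null of type $a$ with $p_i\le x_a$ has

$$
\frac{\nu E_i}n\ge\frac{w\nu}{m(t_a)}+(1-w)\Big(1-\frac1\nu\Big)\frac{v_a}{x_a}\longrightarrow\frac ux.
$$

Let $V$ be the total number of these nulls. Then $V/\nu\to x$ and $\alpha(V+S)/\nu\to x/\rho$. Since $u>\rho$, with probability tending to one their scores all exceed $n/\{\alpha(V+S)\}$. The alternatives have infinite scores, so (F2) shows that all these $V+S$ hypotheses are rejected. On this event the FDP is at least $V/(V+S)$, which tends to $\alpha\rho$. Hence $\liminf\mathrm{FDR}\ge\alpha\rho>\alpha$. □

### A.3 Proof of Theorem 3

*Proof of (a).* Fix $i\in\mathcal H_0$ and a monotone cutoff $\tau$, and put $\tau'=\tau\wedge1/2$. Let $(\eta,q)=(1,\pi_0)$ for BH and $(\eta,q)=(1-\lambda,1)$ for Storey. Define $N$ and $Y$ as in (A.3), and put $b=N(\eta)$. For BH, $Y=1/n_0$. In both cases $\mathbb EY\le1/n_0$, and $\tau$ times the BH or Storey maximal e-value at $p_i=\tau$ is at most $qnY$. Homogeneity and (A.2) give

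$$
\tau E_i(\tau,p_{-i})\le n\,\Phi\Big(qY,\ \frac{\tau'}{1+N(\tau')}\Big).
$$

Let $\mathbb E'$ denote expectation given the alternatives and all $X_j\vee\eta$, $j\in\mathcal H_0\setminus\{i\}$. Under this conditioning, $b$ and $Y$ are fixed, and the $b$ variables in $[0,\eta]$ are independent and uniform there. Since $\tau'\le1/2\le\eta$, Proposition A.2 with $s_0=\eta$ gives

$$
\mathbb E'f^*(\tau',N(\tau'))\le f^*(\eta,b)\qquad\text{for nondecreasing }f. \tag{A.4}
$$

Take the convex function $f(z)=\Phi(qY,z)$. Jensen's inequality gives $f(s/(1+k))\le f^*(s,k)$. Therefore

$$
\mathbb E'[\tau E_i(\tau,p_{-i})]\le nf^*(\eta,b)=nY\,\mathbb E\,\Phi\big(q,(b+1)W_b\big),
$$

where the last expectation is over $W_b$ with $b$ fixed.

Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables. We may write $W_b=\xi_1/(\xi_1+\dots+\xi_{b+1})$, and this ratio is independent of its denominator. Thus $(b+1)W_b=\mathbb E[\xi_1\mid W_b]$, and Jensen's inequality gives

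$$
\mathbb E\,\Phi\big(q,(b+1)W_b\big)\le\mathbb E\,\Phi(q,\xi_1).
$$

Proposition A.1 now applies with $\beta_i=(n/n_0)\,\mathbb E\,\Phi(q,\xi_1)$, which proves (a).

*Proof of (b).* Put $\psi(y)=\Phi(1,y)$ and $s(y)=y/\psi(y)=1/\Phi(1/y,1)$. Both functions are positive and nondecreasing on $(0,\infty)$. Their product is $y$, so both are continuous. Set $s(0)=s(0+)$, and use the construction of Proposition A.3 with $c=1$ and $K\ge1$.

Let $\zeta=n\min_{j\ne i}(1-p_j)$. For $y<\zeta$ we have $B_{-i}(y/n)=0$, so part (iii) gives $y_*\ge\zeta\wedge K$. Consequently,

$$
\frac{s(y_*\wedge K)}{y_*}\le\frac1{\psi(y_*)}\le\frac1{\psi(\zeta\wedge K)}.
$$

Parts (i) and (iv) then give

$$
\frac{\mathrm{FDR}}\alpha\ge\pi_0\left(\mathbb E\left[\frac{\mathbb 1\{\zeta\ge\delta\}}{1/\psi(\zeta\wedge K)+3\alpha/\delta}\right]-\delta\psi(K)\right),
$$

because the integrand is at most $\psi(K)$. As $n\to\infty$, the number of alternatives stays fixed, so $\pi_0\to1$ and $\zeta$ converges in distribution to $\xi_1$. Next let $\alpha\to0$, then $\delta\to0$, and finally $K\to\infty$. The lower bound tends to $\mathbb E\psi(\xi_1)=\kappa(\Phi)$. □

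### A.4 Proof of Theorem 4

*Proof.* Put $a=1-1/r$. The union is the level-$\alpha$ e-BH procedure applied to

$$
E_i=\max\Big\{a\bar e_i^{\rm BH},\ \frac{n\mathbb 1\{p_i\le1/2\}}{c+B(p_i)}\Big\},
$$

and likewise for Storey's procedure. Indeed, both entries are nonincreasing along the ordered p-values. The $k$th largest $E_i$ is therefore the larger of the two $k$th largest entries, so e-BH makes the larger of the two numbers of rejections. By (F1), its rejection set contains both sets.

*(a)* Use the notation from the proof of Theorem 3(a), and put $U=\tau'/\{c+N(\tau')\}$. Then

$$
\frac{\tau E_i(\tau,p_{-i})}n\le\max(aY,U)\le aY+\frac{U^r}{rY^{r-1}}.
$$

The last step uses the weighted arithmetic-geometric mean inequality and the identity $U=Y^{1-1/r}(U^r/Y^{r-1})^{1/r}$. The unweighted inequality gives, for every $k\ge0$,

$$
(k+1)\cdots(k+r)\le\{k+(r+1)/2\}^r\le(k+c)^r.
$$

By (A.1), it follows that $U^r\le f^*(\tau',N(\tau'))$ for $f(z)=z^r/r!$. Now (A.4) yields

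$$
\mathbb E'U^r\le\frac{\eta^r}{(b+1)\cdots(b+r)}\le Y^r.
$$

Hence $\mathbb E[\tau E_i(\tau,p_{-i})]\le n(a+1/r)\,\mathbb EY\le n/n_0$. Proposition A.1 completes the proof.

*(b)* For $\theta>0$, put $\rho=\theta/(1-e^{-\theta})>1$. Use the construction of Proposition A.3 with $\Phi(x,y)=\max(ax,y)$, $s(y)=y/\rho$ and $\alpha<1/2$.

At $p_i=0$ the score $E_i$ is infinite, so $R_0\ge1$. Part (ii), with $x=a\alpha R_0/n$, shows that $J\ge a$ always. Let $\mathcal C$ be the event that

$$
B_{-i}\big(\rho(c+k)/n\big)\le k\quad\text{for some integer }k\ge0\text{ with }\rho(c+k)\le K.
$$

On $\mathcal C$, part (iii) with $y=\rho(c+k)$ gives $y_*\ge1$. Outside the exceptional event of part (iv), we then have

$$
J\ge\rho_\alpha:=(1/\rho+3\alpha/\delta)^{-1}.
$$

For small $\alpha$ we have $\rho_\alpha>a$, and part (i) gives

$$
\mathrm{FDR}/\alpha\ge\pi_0\big[a+(\rho_\alpha-a)\{P(\mathcal C)-\delta\}\big]. \tag{A.5}
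$$

As $n\to\infty$, the finite-dimensional distributions of $y\mapsto B_{-i}(y/n)$ converge to those of a unit-rate Poisson process $\Pi$. Thus $P(\mathcal C)$ converges to the probability that $G(y)=y/\rho-\Pi(y)$ reaches $c$ by time $K$. The process $G$ has no upward jumps and tends to $-\infty$. By the choice of $\rho$, the process $e^{\theta G(y)}$ is a martingale. Optional stopping shows that $G$ ever reaches $c$ with probability $e^{-\theta c}$.

Let $n\to\infty$ and then $\alpha\to0$ in (A.5). For $K$ large and $\delta$ small, the limit is arbitrarily close to

$$
a+(\rho-a)e^{-\theta c}=1+\theta\Big(\frac12-\frac cr\Big)+O(\theta^2).
$$

When $c<r/2$, this exceeds one for small $\theta$. □

## B Additional proofs

### B.1 Proof of Proposition A.1

*Proof.* Fix $i\in\mathcal H_0$, and let $R(x)$ be the number of rejections when $p_i=x$. By (F1), lowering any p-value can only enlarge the rejection set. Hence $R(x)$ is nonincreasing, $H_i$ is rejected at every $x<\sigma_i$, and $\sigma_i$ is nonincreasing in $p_{-i}$. The function $\sigma_i$ is Borel because its defining supremum can be taken over rational $x$.

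Suppose $H_i$ is rejected at $x$, and let $y<\sigma_i$. Then $H_i$ is also rejected at $z=x\vee y$, so

$$
\frac1{R(x)}\le\frac1{R(z)}\le\frac\alpha nE_i(z,p_{-i})\le\frac\alpha nE_i(y,p_{-i}).
$$

Put $D_i=\mathbb E[\mathbb 1\{H_i\text{ rejected}\}/(R\vee1)\mid p_{-i}]$. By Assumption 1, $P(p_i\le\sigma_i\mid p_{-i})\le\sigma_i$. Therefore $D_i=0$ when $\sigma_i=0$, and otherwise

$$
D_i\le\frac\alpha n\,\sigma_iE_i(y,p_{-i})\qquad\text{for every }y<\sigma_i.
$$

Let $\tau_k$ be the largest multiple of $2^{-k}$ strictly below $\sigma_i$, with $\tau_k=0$ when $\sigma_i=0$. This is a monotone cutoff, and

$$
\mathbb E\Big[\frac{\tau_k}{\sigma_i}D_i\,\mathbb 1\{\sigma_i>0\}\Big]\le\frac\alpha n\,\mathbb E[\tau_kE_i(\tau_k,p_{-i})]\le\frac{\alpha\beta_i}n.
$$

Since $\tau_k\uparrow\sigma_i$, monotone convergence gives $\mathbb ED_i\le\alpha\beta_i/n$. Summing over $i\in\mathcal H_0$ proves the claim. □

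### B.2 Proof of Proposition A.2

*Proof.* We use the Harris inequality: two bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance [Harris, 1960, Esary et al., 1967].

For $0\le s\le s_0$, let $\mathcal F_s$ be generated by $Z_1\vee s,\dots,Z_d\vee s$. These $\sigma$-fields decrease in $s$. Given $\mathcal F_s$, the coordinates above $s$ are fixed, and the other $N(s)$ coordinates are independent and uniform on $[0,s]$. Hence a version of $\mathbb E[f(Z)\mid\mathcal F_s]$ is

$$
M_s=\begin{cases}f^*(s,N(s)),&N(s)\ge1,\\ f(Z),&N(s)=0.\end{cases}
$$

If $N(s)=0$, then $Z\ge s$ and $f(Z)\ge f^*(s,0)$. Thus $M_s\ge f^*(s,N(s))$ in all cases. Since $f^*(s,b)$ is nonincreasing in $b$, it also follows that $M_s$ is nondecreasing in each $Z_j$. Moreover, $M_0=f(Z)$ almost surely.

Let $0=t_0<t_1<\dots<t_\ell\le s_0$ include all values of $\tau$, and put $I_k=\mathbb 1\{\tau\ge t_k\}$. Then

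$$
M_\tau-M_0=\sum_{k=1}^\ell I_k\,(M_{t_k}-M_{t_{k-1}}).
$$

Both $I_k$ and $M_{t_{k-1}}$ are nondecreasing functions of the coordinates, which are independent given $\mathcal F_{t_k}$. The Harris inequality and the tower property give

$$
\mathbb E[I_kM_{t_{k-1}}\mid\mathcal F_{t_k}]\ge\mathbb E[I_k\mid\mathcal F_{t_k}]\,M_{t_k}=\mathbb E[I_kM_{t_k}\mid\mathcal F_{t_k}].
$$

Every summand therefore has nonpositive mean. We conclude that

$$
\mathbb Ef^*(\tau,N(\tau))\le\mathbb EM_\tau\le\mathbb EM_0=\mathbb Ef(Z).\qquad\square
$$

### B.3 Proof of Proposition A.3

*Proof.* (i) For $p_i<\sigma_i$, the hypothesis $H_i$ is rejected and $R\le R_0$. The nulls are uniform and exchangeable, so $\mathrm{FDR}\ge n_0\,\mathbb E[\sigma_i/(R_0\vee1)]=\alpha\pi_0\,\mathbb EJ$.

(ii) Moving $p_i$ from $0$ to $x<1/2$ changes no other score. At least $R_0$ scores, including $E_i$, are therefore still at least $n/(\alpha R_0)$. By (F2), $H_i$ is rejected at $x$.

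(iii) Set $p_i=y/n<1/2$. The hypothesis $H_i$ and the $A(y)$ alternatives in $[0,y/n]$ have scores at least

$$
n\,\Phi\Big(\frac1y,\ \frac1{c+B_{-i}(y/n)}\Big)\ge\frac n{s(y)}\ge\frac n{\alpha A(y)}.
$$

By (F2), $H_i$ is rejected.

(iv) Suppose $H_j$, with $j\ne i$, is rejected when $p_i=0$. A p-value above $1/2$ has score at most $\Phi(2,0)<1/\alpha$, so $p_j<1/2$ almost surely. Setting $p_i=p_j$ makes $E_i=E_j\ge n/(\alpha R_0)$. Hence $p_j\le\sigma_i$ by (ii). Writing $V(t)=\sum_{j\in\mathcal H_0\setminus\{i\}}\mathbb 1\{p_j\le t\}$, we obtain

$$
R_0\vee1\le1+V(\sigma_i)+A(y_*).
$$

The process $V(t)/t$ is a reverse martingale with mean $n_0-1$. By Doob's maximal inequality, with probability at least $1-\delta$ we have $V(t)\le nt/\delta$ for all $t$. On this event,

$$
\alpha(R_0\vee1)\le s(y_*\wedge K)+2\alpha+\alpha y_*/\delta.
$$

Dividing by $y_*\ge\delta$ proves (iv). □

### B.4 Proof of Corollary 1

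*Proof.* As in Appendix A.4, the union is the level-$\alpha$ e-BH procedure with $\Phi(x,y)=\max(\alpha_1x,\alpha_2y)/\alpha$. Theorem 3(a) bounds its FDR by

$$
\mathbb E\max(\alpha_1,\alpha_2\xi_1)=\alpha_1+\alpha_2e^{-\alpha_1/\alpha_2}.
$$

For the converse, put $k=1/\alpha_2$ and $u=\alpha_1k$. Take $k-1$ alternatives with p-value zero, and let the remaining p-values be independent uniform nulls. Put $\zeta=n\min_j(1-p_j)$, and let $V$ count the nulls with $np_j<u\vee\zeta$.

If a null has $np_j<u$, then at least $k$ p-values are below $\alpha_1k/n$, so BH rejects it. If it has $np_j<\zeta\le n/2$, then $B(p_j)=0$ and at least $k$ p-values are at most $p_j$, so BC rejects it. There are only $k-1$ alternatives. Hence, on the event $\zeta\le n/2$, any set containing both rejection sets has FDP at least $V/(V+k-1)$.

As $n\to\infty$, this event has probability tending to one. The rescaled null p-values near $0$ and near $1$ converge to independent Poisson processes. Thus $V$ converges in distribution to a mixed Poisson variable $V_\infty$ with random mean $\mu=u\vee\xi_1$. Direct integration gives

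$$
\mathbb E\mu=u+e^{-u},\qquad \mathbb E\mu^2=u^2+2(u+1)e^{-u}\le(u+2)\,\mathbb E\mu.
$$

By the Cauchy-Schwarz inequality,

$$
\mathbb E\frac{V_\infty}{V_\infty+k-1}\ge\frac{(\mathbb EV_\infty)^2}{\mathbb E[V_\infty(V_\infty+k-1)]}=\frac{(\mathbb E\mu)^2}{\mathbb E\mu^2+k\,\mathbb E\mu}\ge\frac{u+e^{-u}}{k+u+2}.
$$

Multiplying the numerator and denominator by $\alpha_2$ gives the stated bound. □

## C Additional discussion of related work

**Remark C.1.** The closest result is Theorem 3.4 of Ignatiadis et al. [2026]. It proves FDR control for scores $g_i(p)/p_i$, where $g_i$ is nonincreasing and is bounded by functions of $p_{-i}$ whose null means sum to at most $n$. This already covers the BH, Storey and proportional FBH cases of Theorem 1.

It does not give the BC case. There the smallest possible bound on $g_i$ is $\sup_{t\le1/2}nt/\{1+B_{-i}(t)\}$. Under the uniform global null, its mean is asymptotically at least $\mathbb E\sup_k(\xi_1+\dots+\xi_k)/k$, which exceeds $1+1/e$. Proposition A.2 avoids this supremum. Ordinary optional stopping is also unavailable in general, because with unequal weights the cutoff for one hypothesis depends on mirror counts at both larger and smaller thresholds.

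**Remark C.2.** Up to truncation, $1/\bar e_i^{\rm BC}$ is the intermediate p-value of Nguyen et al. [2020], who observed that BH applied to these values recovers the BC rule. Lee et al. [2026] show that they are compound p-values. Deng and Fu [2026] pool quantities of this kind from different procedures into a single BH step. That is close to Theorem 1 with disjoint subsets and weights constant within each subset, a case we do not claim as new. Theorem 1 also lets several dependent procedures contribute to the same hypothesis.

**Remark C.3.** Proposition A.1 adapts the monotone leave-one-out argument of Blanchard and Roquain [2008]. The reverse-martingale approach to FDR is due to Storey et al. [2004]. Proposition A.2 is similar in spirit to the positive dependence of conformal p-values [Bates et al., 2023]. Döhler and Meah [2023] use convex ordering to study null proportion estimators. The crossing probability in Appendix A.4 is a classical ruin calculation, and related exponential martingales underlie the FDP bounds of Katsevich and Ramdas [2020].

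**Remark C.4.** Our results require all procedures to use the same super-uniform p-values. They do not cover repeated knockoff draws, for which the thresholded e-values of Ren and Barber [2024] remain applicable. Li and Zhang [2023] construct a hybrid of BH and BC with data-dependent weights on thresholded e-values. Our containment statement concerns fixed weights, and we do not claim to dominate that hybrid.
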